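# An Iterated-Logarithm Trade-off for Private Fractional Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private solver for a covering linear program must leave some constraints unsatisfied. We study how many, for fractional set cover in the constraint-private model of Hsu, Roth, Roughgarden and Ullman. Suppose there are $m$ people, $d$ unit-cost sets and a public bound $\mathrm{OPT}\ge4$ on the optimum. The solver may spend $(r+\alpha)\mathrm{OPT}$, where $r\ge1$ is an integer and $0<\alpha\le1$. Under pure $\epsilon$-differential privacy with $\epsilon\le 1$, the optimal number of uncovered people is
$$\Theta\left(\frac{\mathrm{OPT}\,\log d\,\log^{(r)}m}{\alpha^2\epsilon}\right),$$
where $\log^{(r)}$ is the $r$-fold iterated logarithm. This holds when $m$ is large relative to $r$, $\mathrm{OPT}$, $\log d$, $1/\alpha$ and $1/\epsilon$, and $d$ exceeds a polynomial in $\mathrm{OPT}\log m$ of degree $O(r^2)$. At every fixed non-integer ratio, the same order of growth holds under $(\epsilon,1/m)$-privacy. For ratios near $1$, large instances and small $\delta$, we also determine the dependence on $\delta$. When $\delta\ge1/m$, this shows that one factor of $\mathrm{OPT}$ can be removed from the bound of Hsu et al., and that its factors in $\alpha,\epsilon,\delta,d$ and $m$ are all needed.

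## 1 Introduction

Many linear programs have one constraint for each person in a database. A private solver cannot satisfy all of them, because satisfying an unusual constraint reveals that its owner is present. Hsu, Roth, Roughgarden and Ullman [HRRU14] therefore asked for solutions that satisfy most constraints, and found them with dense multiplicative weights.

Their worked example is fractional set cover. With $d$ unit-cost sets, $m$ people and constant success probability, their solver spends $(1+\alpha)\mathrm{OPT}$ and covers all but
$$\tilde O\left(\frac{\mathrm{OPT}^2\,\log d\,\sqrt{\log m\,\log(1/\delta)}}{\alpha^2\epsilon}\right)\tag{1}$$
people. Ene, Nguyen, Nguyen and Vladu [ENNV26] lowered the exponent of $\mathrm{OPT}$ to $3/2$.

Both bounds grow with $m$. This factor enters through a regret bound, so it could be an artifact of the method. We show that it is inherent, and that it responds to the budget in an unusual way. Under pure privacy, the loss is proportional to $\log m$ at every fixed approximation ratio in $(1,2]$. It falls to $\log\log m$ on $(2,3]$, to $\log\log\log m$ on $(3,4]$, and so on. Removing it takes a ratio of about $\log^*m$. The lower bounds hold regardless of running time, for a problem that is exactly solvable in polynomial time without privacy.

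### 1.1 Our Results and Techniques

A database is a multiset of rows $A_i\in\{0,1\}^d$, where $A_{ij}=1$ if set $j$ contains person $i$. A vector $x\in\mathbb R^d_+$ has cost $\|x\|_1$, and it *covers* person $i$ if $A_i\cdot x\ge1$. As in [HRRU14], the solver is given a public value $\rho=\mathrm{OPT}\ge 1$. A database is *feasible* if some vector of cost $\rho$ covers everyone. A solver has *ratio* $\kappa$ if its output always costs at most $\kappa\rho$.

Let $s^*(\kappa)$ be the least $s$ with the following property: some $(\epsilon,\delta)$-private solver of ratio $\kappa$ leaves at most $s$ people uncovered, with probability at least $1/2$, on every feasible database of at most $m$ people.

Throughout, $0<\epsilon\le1$, $d,m\ge3$, and logarithms are natural. Put
$$S=\frac{\rho\log d}{\epsilon},\qquad L_0=m,\qquad L_\ell=\max\{1,\log L_{\ell-1}\},$$
and let $\log^*m$ be the least $\ell$ with $L_\ell=1$. In hypotheses, $C$ is a sufficiently large universal constant. Our first two lower bounds assume
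$$\rho\ge4,\qquad d\ge(\rho\log m)^{C\kappa^2},\qquad m\ge S^C.\tag{2}$$
For example, (2) holds when $\rho\ge 4$, $\epsilon$ and $\kappa$ are fixed, and $d$ and $m$ are large and polynomially related.

**Pure privacy.** Here we determine the trade-off at every ratio above $1$.

**Theorem 1.** *Let $\delta=0$ and $\kappa=r+\alpha$, where $r\ge1$ is an integer and $0<\alpha\le1$. If (2) holds and $L_r\ge C/\alpha$, then*
$$s^*(\kappa)=\Theta(SL_r/\alpha^2),$$
*with universal implied constants. A polynomial-time solver achieves $O(SL_r/\alpha^3)$.*

| Ratio | Uncovered people, in units of $S$ |
|---|---|
| $1+\alpha$ | $\Theta(\alpha^{-2}\log m)$ |
| $2+\alpha$ | $\Theta(\alpha^{-2}\log\log m)$ |
| $r+\alpha$ | $\Theta(\alpha^{-2}\log^{(r)}m)$ |
| $\log^*m+1$ | $O(1)$ |

*Table 1: The trade-off under pure privacy. The first three rows assume the hypotheses of Theorem 1.*

**Approximate privacy.** The steps remain when $\delta$ is positive.

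**Theorem 2.** *Let $\delta\le1/m$, $\kappa\ge1$, $r=\lfloor\kappa\rfloor$ and $\gamma=\frac{r+1-\kappa}{100(r+1)^2}$. If (2) holds and $L_r\ge\gamma^{-12}$, then $s^*(\kappa)\ge\gamma^9SL_r$. Under these hypotheses, therefore, $s^*(\kappa)=\Theta_\kappa(SL_r)$ for every fixed non-integer $\kappa>1$.*

**Ratios near one.** In the setting of (1), we also find the dependence on $\delta$.

**Theorem 3.** *Suppose $0<\alpha\le1/C$, $\rho\ge4$, $d\ge(\rho\log m/\alpha)^C$, $m\ge(S/\alpha)^C$ and $\delta\le(\alpha\epsilon/(\rho\log m))^4$. Then*
$$s^*(1+\alpha)=\Theta\left(\frac S{\alpha^2}\sqrt{\log m\cdot\min\{\log m,\log(1/\delta)\}}\right).$$
*When $\delta\ge1/m$, a polynomial-time solver attains this bound.*

In this range, with $\delta\ge1/m$ and constant $\mathrm{OPT}$, the solver of [HRRU14] is thus optimal up to the factors hidden in its $\tilde O$.

**Corollary 4.** *Fix a sufficiently large constant $\Lambda$, let $m\to\infty$, and assume (2) for $\kappa=\log^*m+1$. The infimum of the ratios with $s^*\le\Lambda S$ is $\log^*m\pm O(1)$ when $\delta=0$. It is $(1\pm o(1))\log^*m$ when $\delta\le1/m$.*

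Our hard databases consist of populations of rapidly decreasing size. One hidden family of sets covers all of them at once. Privacy allows the solver to identify only a few sets that are useful to a small population, so the weight covering that population must be concentrated. A much larger population contains many people who belong to none of those few sets, and covering them takes a separate budget. Each population therefore costs about $\mathrm{OPT}$.

We bound the number of identifiable sets by a packing argument when $\delta=0$, and by fingerprinting when $\delta>0$. The matching solvers repeatedly cover the people who remain. We have not optimized constants.

### 1.2 Related Work

The closest earlier results are (1) and the $\tilde O(\mathrm{OPT}^{3/2}/(\alpha^2\epsilon))$ bound of [ENNV26]. For general linear programs, Kaplan et al. [KMMST25], Ene et al. [ENNV25], and Chu and Zhang [CZ26] give solvers whose loss is polynomial in $d$. The lower bounds in [KMMST25, CZ26] concern general programs with zero or small slack, and do not grow with the number of constraints.

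Gupta et al. [GLMRT10] studied private integral set cover with an implicit output. Li, Nguyen and Vullikanti [LNV23] studied explicit partial covers. Our solver uses the per-person privacy accounting of [GLMRT10], the subsampling transformation of Ghazi et al. [GKKMS24], and bounded weights as in smooth boosting [Ser03]. Repeated covering also leads to $\log^*$ in the non-private asymmetric $k$-center problem [PV98], where a layered construction proves matching computational hardness [CGH+05].

Our lower bounds build on packing [HT10] and fingerprinting [BUV14]. Lemma 12 adapts the selection lower bound of Steinke and Ullman [SU17]. Replicating rows to gain a factor $\sqrt{\log(1/\delta)}$ is due to the same authors [SU16], and Lyu and Talwar [LT24] used it to prove a tight bound for query release. Adding fixed rows to force a spread-out solution appears in the LASSO lower bound of [TTZ15]. Lemma 9 is a Bernoulli analogue of Montgomery-Smith's estimate for Rademacher sums [Mon90].

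## 2 Differential Privacy Preliminaries

Two databases are *neighbors* if one is obtained from the other by adding a row. An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-private* [DMNS06] if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all events $E$ and all neighbors $D,D'$, feasible or not. When $\delta=0$ we say *$\epsilon$-private*. We use three standard facts.

* **Composition.** Pure privacy parameters add under adaptive composition.
* **Group privacy.** For databases that differ in $g$ rows, the inequality holds with parameters $(g\epsilon,ge^{g\epsilon}\delta)$.
* **Exponential mechanism** [MT07]. Choose one of $N$ candidates with probability proportional to $\exp(\lambda\cdot\text{score})$. The expected score is within $\log N/\lambda$ of the maximum. If a row changes each score by at most $1$, the choice is $2\lambda$-private.

For a vector $x$ and an index set $J$, write $x(J)=\sum_{j\in J}x_j$. We often use $e^z\le1+z+z^2$ for $|z|\le1$, and $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

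## 3 Private Fractional Set Cover

We first give a solver of cost $\rho$ and then apply it repeatedly. Call person $i$ *short* if $A_i\cdot x<1-\alpha$.

### 3.1 Covering with Bounded Weights

The weight of each person will depend only on that person's row and on the sets already chosen.

> **Algorithm 1.** Parameters: $0<\alpha\le1/2$, $L\ge1$ and $\lambda>0$.
>
> Set $p=1/\rho$, $\eta=\alpha/4$ and $T=\lceil16\rho L/\alpha^2\rceil$. Each person starts with $u_i=0$ and $X_i=e^{-L}$, and is *active* while $u_i<pT$.
>
> For $t=1,\dots,T$:
> 1. Let $w_i=X_i/(1+X_i)$ for active people, and $w_i=0$ for the others.
> 2. Choose $j_t=j$ with probability proportional to $\exp(\lambda\sum_iw_iA_{ij})$.
> 3. For each active $i$, multiply $X_i$ by $1+\eta(p-A_{ij_t})$ and add $A_{ij_t}$ to $u_i$.
>
> Output $x=(\rho/T)\sum_te_{j_t}$.

**Lemma 5.** *On a feasible database of $n$ people, the expected number of short people is at most $ne^{-L}+5\rho\log d/(\alpha\lambda)$.*

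*Proof.* Let $\Phi=\sum_i\log(1+X_i)$. Step $t$ changes $\Phi$ by
$$\sum_i\log\bigl(1+\eta w_i(p-A_{ij_t})\bigr)\le\eta\sum_iw_i(p-A_{ij_t}).$$
Averaging over a feasible cover shows that some $j$ has $\sum_iw_iA_{ij}\ge p\sum_iw_i$. The expected change is therefore at most $\eta\log d/\lambda$. At the end, $\mathbb E\Phi\le ne^{-L}+\eta T\log d/\lambda$.

A short person is always active and ends with $u_i<(1-\alpha)pT$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(p-A_{ij})^2\le p+A_{ij}$, we get
$$\log X_i\ge-L+\eta(pT-u_i)-\eta^2(pT+u_i)\ge-L+\alpha^2pT/8\ge L.$$
So at most $\Phi/L$ people are short. Finally, $\eta T/L\le5\rho/\alpha$. ∎

### 3.2 Achieving Constraint Privacy

Put $B=pT+1$, so that $16L/\alpha^2\le B\le18L/\alpha^2$.

**Lemma 6.** *Let $P$ and $Q$ be the laws of $(j_1,\dots,j_T)$ without and with person $i$. Then $Q\le e^{\lambda B}P$ pointwise. If $1\le\log(1/\delta)\le B$ and $\lambda=\epsilon/(7\sqrt{B\log(1/\delta)})$, then Algorithm 1 is $(\epsilon,\delta)$-private.*

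*Proof.* Given the history, the laws of $j_t$ satisfy $Q_t(j)\propto P_t(j)e^{\lambda f_t(j)}$, where $f_t(j)=w_iA_{ij}\in[0,1]$. On every sequence, $G=\sum_tf_t(j_t)\le B$. Also
$$\log\frac QP=\lambda G-\sum_t\log\mathbb E_{P_t}e^{\lambda f_t}=\lambda G+\sum_t\log\mathbb E_{Q_t}e^{-\lambda f_t}.$$
This gives the first claim. With $M_P=\sum_t\mathbb E_{P_t}f_t$ and $M_Q=\sum_t\mathbb E_{Q_t}f_t$, it also gives, for $\lambda\le 1$,
$$\log\frac QP\le\lambda\bigl(G-(1-\lambda)M_Q\bigr),\qquad\log\frac PQ\le\lambda\bigl((1+\lambda)M_P-G\bigr).$$

Set $\theta=\frac13\sqrt{\log(1/\delta)/B}\in[\lambda,1/3]$ and $Z=\log(1/\delta)/\theta$. Conditioning one step at a time shows that
$$\mathbb E_Qe^{\theta G-(\theta+\theta^2)M_Q}\le1,\qquad\mathbb E_Pe^{-\theta G+(\theta-\theta^2)M_P}\le1.$$
Hence $(1+\theta)M_Q\ge G-Z$ except with $Q$-probability $\delta$, and $(1-\theta)M_P\le G+Z$ except with $P$-probability $\delta$. On these events, the respective log-ratios are at most $\lambda(3\theta B+2Z)=\epsilon$. ∎

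**Lemma 7.** *For $L\ge1$ and $0<\alpha\le1/2$, there are solvers of cost $\rho$ that leave at most $4ne^{-L}+O(SF)$ people short in expectation, on every feasible database of any size $n$, with:*

1. *$F=L/\alpha^2$ and $\epsilon$-privacy;*
2. *$F=\sqrt{L\log(1/\delta)}/\alpha^2$ and $(\epsilon,\delta)$-privacy, if $1\le\log(1/\delta)\le L$;*
3. *$F=L/\alpha^3$ and $\epsilon$-privacy.*

*The last two run in time polynomial in $n,d,\rho,L$ and $1/\alpha$.*

*Proof.* For part 1 we use the sampling argument of [BLR08]. Draw $j_1,\dots,j_T$ independently from $x^*/\rho$, where $x^*$ is a feasible cover. By the Chernoff bound, each person is short with probability at most $e^{-\alpha^2pT/2}\le e^{-L}$. So some sequence leaves at most $ne^{-L}$ people short. The exponential mechanism over all $d^T$ sequences loses a further $2T\log d/\epsilon$.

Part 2 follows from Lemmas 5 and 6.

For part 3, following [GKKMS24], keep each person independently with probability $q=\epsilon/2$. Run Algorithm 1 on the sample with $\lambda=1/(7B)$. Since $0\le Q/P\le2$, adding a person multiplies each output probability by a factor in $[1-q,1+q]\subseteq[e^{-\epsilon},e^\epsilon]$.

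For accuracy, let $Q_i$ be the probability that $i$ is short given that $i$ is sampled. Lemma 5 gives
$$q\sum_iQ_i\le qne^{-L}+35\rho B\log d/\alpha.$$
By Lemma 6, the run on the sample is $(1,e^{-B})$-private. So $i$ is short with unconditional probability at most $eQ_i+e^{-B}$. Summing over $i$ proves the claim. ∎

### 3.3 Repeating the Solver

**Theorem 8.** *For every integer $r\ge1$ and $0<\alpha\le1$, some $\epsilon$-private solver of ratio $r+\alpha$ leaves $O(SL_r/\alpha^2)$ people uncovered in expectation on feasible databases of at most $m$ people. A polynomial-time solver achieves $O(SL_r/\alpha^3)$. The constants are universal.*

*Proof.* We may assume $r\le\log^*m$. In phase $\ell=1,\dots,r$, apply part 1 or part 3 of Lemma 7 to the people still uncovered, with parameters
$$\alpha_\ell=2^{\ell-r-2}\alpha,\qquad\epsilon_\ell=2^{\ell-r-1}\epsilon,\qquad L=L_\ell+7.$$
Divide the result by $1-\alpha_\ell$ and add it to the solution. The total cost is at most $\rho\sum_\ell(1+2\alpha_\ell)\le(r+\alpha)\rho$. Given the earlier outputs, neighboring databases have equal or neighboring remainders, so composition gives $\epsilon$-privacy.

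Let $n_\ell$ be the expected number uncovered after phase $\ell$. Then
$$n_\ell\le4n_{\ell-1}e^{-L_\ell-7}+Y16^{r-\ell}(L_\ell+7),$$
where $Y\ge1$ is $O(S/\alpha^2)$ or $O(S/\alpha^3)$, respectively. We have $n_0\le L_0$, $L_{\ell-1}+7\le8e^{L_\ell}$ and $1024<e^7$. Induction now gives $n_\ell\le2Y16^{r-\ell}(L_\ell+7)$. ∎

Markov's inequality gives the upper bounds in Theorems 1 and 2. For Theorem 3, run one phase with accuracy $\alpha/2$ and $L=\log m$, and rescale. Use part 2 of Lemma 7 if $\delta\ge1/m$, and part 1 otherwise.

## 4 Lower Bounds

Fix a private solver, and let $x$ be its output. Say that it *succeeds* if at most $s$ people are uncovered. To prove $s^*>s$, it suffices to give a random database of at most $m$ people that is feasible with probability at least $0.9$, and on which the solver succeeds with probability at most $0.4$.

Feasibility will come from the following case of the Chernoff bound.

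> **(F)** Let $p=(1+\gamma)/\rho$ with $0<\gamma\le1$. Suppose a row has independent $\mathrm{Bernoulli}(p)$ entries on a set $G$ of at least $8\rho\log m/\gamma^2$ columns. Then putting weight $\rho/|G|$ on each column of $G$ covers the row, except with probability $m^{-2}$.

The next lemma measures the extra cost of covering nearly all random rows with concentrated weight. Put $c_0=e^{-16}/4$.

**Lemma 9.** *Let $\xi_j\sim\mathrm{Bernoulli}(q_j)$ be independent, with $q_j\le1/2$. Fix $x\ge0$, and let $\pi=\Pr[\xi\cdot x<1]$.*

*(a) If $K\ge8$ and $\pi<e^{-2K}/4$, then for every set $J$,*
$$q\cdot x\ge1+\frac{\sum_{j\in J}q_jx_j}{2\bigl(1+\sqrt{q(J)/K}\bigr)}.$$

*(b) For every set $H$, if $\pi<c_0e^{-2q(H)}$ then $\sum_{j\notin H}q_jx_j\ge1$.*

*Proof.* (a) We have $q(\operatorname{supp}x)>K$, since otherwise $\xi\cdot x=0$ with probability at least $e^{-2K}$. By continuity there is $t>0$ such that $v_j=\min\{tx_j,1\}$ satisfies $\sum_jq_jv_j^2=K$. Let $D=\sum_jq_jv_jx_j$. Then $D\ge K/t$, and so
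$$\sum_{j:v_j<1}q_jx_j^2\le K/t^2\le D^2/K.\tag{3}$$

Let $P$ be the law of $\xi$, and let $Q$ be the product law with means $q_j(1-v_j)$. Under $Q$, the sum $\xi\cdot x$ has mean $q\cdot x-D$ and, by (3), variance at most $D^2/8$. So the event $E=\{\xi\cdot x<q\cdot x-D/2\}$ has $Q(E)\ge1/2$. Moreover,
$$\mathbb E_P(Q/P)^2=\prod_j\left(1+\frac{q_jv_j^2}{1-q_j}\right)\le e^{2K}.$$
Cauchy–Schwarz gives $P(E)\ge e^{-2K}/4>\pi$, and hence $q\cdot x-D/2\ge1$.

Now split $J$ according to whether $v_j=1$. By (3) and Cauchy–Schwarz, $\sum_{j\in J}q_jx_j\le D+D\sqrt{q(J)/K}$. This proves (a).

(b) The row vanishes on $H$ with probability at least $e^{-2q(H)}$, independently of its other entries. Therefore $\Pr[\sum_{j\notin H}\xi_jx_j<1]<c_0$. Apply (a) with $K=8$ and $J=\emptyset$. ∎

To pass from the database to a fresh row, we use a standard generalization property of private algorithms.

**Lemma 10.** *Suppose the database consists of fixed rows and $g\le1/\epsilon$ copies of each of $n$ i.i.d. rows. Let $\pi(x)$ be the probability that $x$ fails to cover a fresh row from the same distribution. Then*
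$$\mathbb E[\pi(x)\mathbf 1_{\mathrm{success}}]\le e\,\frac{s/g+1}{n+1}+eg\delta.$$

*Proof.* Draw a fresh row $A_{n+1}$. Consider the event that the output fails to cover $A_{n+1}$, and fails to cover at most $s/g$ of $A_1,\dots,A_n$. Its probability is at least the left side. If we add $g$ copies of $A_{n+1}$ to the database, exchangeability bounds its probability by $(s/g+1)/(n+1)$. Group privacy compares the two experiments. ∎

### 4.1 Pure Privacy

**Proposition 11.** *There are universal constants $a_0,c>0$ such that the following holds for $\delta=0$. Let $r\ge1$ be an integer, and assume (2) with $\kappa=r$. If*
$$K\ge8,\qquad\frac1{\log m}\le a\le a_0,\qquad\frac{e^{3K}}{a^2}\le\min\{L_{r-1},\sqrt m\},$$
*then $s^*(r+a)\ge cSK/a^2$.*

*Proof.* The hypotheses imply $L_{r-1}\ge e^{24}$ and $r,K\le\log m$.

*The database.* Put $\gamma=a/r$ and $p=(1+\gamma)/\rho$. Choose random sets of columns
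$$[d]=G_1\supseteq G_2\supseteq\dots\supseteq G_{r+1},$$
where $G_\ell$ keeps each element of $G_{\ell-1}$ independently with probability $d^{-\beta_\ell}$, and $\beta_\ell=\frac1{4(r+2-\ell)^2}$. Define
$$\mu_{r+1}=\frac K{10^6a^2},\qquad\mu_r=e^{2K}\mu_{r+1},\qquad\mu_\ell=e^{L_\ell/2}=\sqrt{L_{\ell-1}}\quad(\ell<r).$$
Level $\ell$ consists of $\lceil S\mu_\ell\rceil$ independent rows, with independent $\mathrm{Bernoulli}(p)$ entries on $G_\ell$ and zeros elsewhere. Let $s=10^{-10}S\mu_{r+1}$. For small $a_0$, both $s$ and $\mu_{r+1}$ are at least $1$.

Each $\mu_\ell$ is at least twice the next. So levels $\ell,\dots,r+1$ contain at most $4S\mu_\ell$ people, and the whole database has at most $4S\sqrt m\le m$. Since $\sum_\ell\beta_\ell\le1/2$, we have $|G_{r+1}|\ge\sqrt d/2$ with probability at least $0.99$. By (2) and (F), the database is feasible with probability at least $0.9$.

*The solver finds few columns of each $G_\ell$.* Put $W=\log^5m$, $y_j=\min\{1,Wx_j\}$ and $N_\ell=y(G_\ell)$. Fix $\ell\ge2$, and let $t=\frac12\beta_\ell\log d$. By (2), we always have $\|y\|_1\le(\rho\log m)^7\le e^t$.

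Suppose levels $\ell,\dots,r+1$ are deleted. Then $y$ is independent of the coins that select $G_\ell$ from $G_{\ell-1}$, so
$$\mathbb Ee^{tN_\ell}\le\mathbb E\exp\bigl(d^{-\beta_\ell}e^t\|y\|_1\bigr)\le e.$$
By group privacy, restoring these levels multiplies the expectation by at most $e^{4\epsilon S\mu_\ell}$. So except with probability $1/d$, we have $tN_\ell\le5\rho\mu_\ell\log d$, which implies
$$pN_\ell\le80(r+2-\ell)^2\mu_\ell.$$
It follows that
$$pN_{r+1}\le\frac K{(100a)^2},\qquad pN_\ell\le\frac{L_{\ell-1}}8\quad(2\le\ell\le r).\tag{4}$$
For $\ell=r$ this uses $e^{3K}/a^2\le L_{r-1}$. For $\ell<r$ it uses $L_{\ell-1}\ge16^{r-\ell}e^{24}\ge640^2(r+2-\ell)^4$.

Let $H_\ell=\{j\in G_\ell:x_j\ge1/W\}$. The bounds in (4) are at most $\log^3m$, and $\gamma\ge\log^{-2}m$. Therefore, for $\ell\ge 2$,
$$|H_\ell|\le N_\ell,\qquad p\,x(G_\ell\setminus H_\ell)\le pN_\ell/W\le\gamma.\tag{5}$$

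*A successful output covers fresh rows.* Let $\pi_\ell$ be the probability that $x$ fails to cover a fresh row of level $\ell$. Condition on the sets $G_1,\dots,G_{r+1}$ and on the other levels, and apply Lemma 10 with $g=1$. This gives
$$\mathbb E[\pi_\ell\mathbf 1_{\mathrm{success}}]\le6\cdot10^{-10}\mu_{r+1}/\mu_\ell.$$
Consider the inequalities
$$\pi_{r+1}<c_0,\qquad\pi_r<e^{-2K}/4,\qquad\pi_\ell<c_0e^{-L_\ell/4}\quad(\ell<r).\tag{6}$$
By Markov's inequality, the probability that the solver succeeds while (6) fails is at most $0.03+\sum_{\ell<r}L_\ell e^{-L_\ell/4}\le0.1$.

*The cost.* We show that (4) and (6) cannot both hold. Suppose they do. For $\ell<r$, Lemma 9(b) with $H=H_{\ell+1}$ gives $p\,x(G_\ell\setminus H_{\ell+1})\ge1$. By (5),
$$p\,x(G_\ell\setminus G_{\ell+1})\ge1-\gamma.$$
At level $r+1$, Lemma 9(b) with $H=\emptyset$ and (5) give $p\,x(H_{r+1})\ge1/2$. At level $r$, Lemma 9(a) with $J=H_{r+1}$ then gives
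$$p\,x(G_r)\ge1+\frac1{4(1+1/(100a))}\ge1+12a.$$
Adding these bounds yields $p\|x\|_1\ge r+11a$. But the ratio of the solver gives $p\|x\|_1\le(1+\gamma)(r+a)\le r+3a$.

The solver therefore succeeds with probability at most $r/d+0.1\le0.4$. ∎

*Proof of Theorem 1.* Only the lower bound remains. If $\alpha\le a_0$, apply Proposition 11 with $a=\alpha$ and $K=L_r/12$. Its hypotheses hold because $L_r\ge C/\alpha$ gives $\alpha\ge 1/\log m$ and $e^{3K}/\alpha^2\le e^{L_r/2}=\sqrt{L_{r-1}}$.

If $\alpha>a_0$, apply it with $r+1$ in place of $r$, with $K=8$, and with $a=e^{12}/\sqrt{L_r}$. Since $s^*$ is nonincreasing,
$$s^*(\kappa)\ge s^*(r+1+a)=\Omega(SL_r)=\Omega(SL_r/\alpha^2).\qquad∎$$

### 4.2 Approximate Privacy

When $\delta>0$, group privacy no longer lets us delete a whole level. We instead give the columns a continuous range of densities.

A *graded level* with parameters $(p,b,\lambda,n)$ is drawn as follows. For each column $j$ independently, let $\theta_j$ be the minimum of $2b$ and an exponential variable of rate $\lambda$, and put $q_j=pe^{\theta_j-2b}$. Then draw $n$ rows with independent entries $A_{ij}\sim\mathrm{Bernoulli}(q_j)$. Column $j$ is *perfect* if $q_j=p$, which has probability $e^{-2\lambda b}$. It is *useful* if $q_j\ge pe^{-b}$. Let $U$ be the set of useful columns.

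**Lemma 12.** *Let $p\le1/2$, $\lambda\le8pn$ and $k\ge1$. Suppose a $(k,\delta')$-private algorithm always outputs $y\in[0,1]^d$ with $\|y\|_1\le M$, where $\delta'M\le1$. On the rows of a graded level,*
$$\mathbb E\,y(U)\le96\,pk(n/\lambda)^2+3Me^{-\lambda b/2}.$$

*Proof.* Put $\nu=e^{-\lambda b/2}$ and $\phi(\theta)=\min\{1,e^{\lambda(\theta-b)/2}\}-\nu$. Then $\phi(0)=0$, $0\le\phi\le1$, and $\phi'\le\frac\lambda2(\phi+\nu)$ almost everywhere. Define
$$N=\sum_j\phi(\theta_j)y_j,\qquad\zeta_{ij}=\frac{A_{ij}-q_j}{1-q_j},\qquad Z_i=\sum_{j:\theta_j<2b}\phi(\theta_j)y_j\zeta_{ij}.$$
We bound $\sum_i\mathbb EZ_i$ from both sides.

Let $F_j(\theta)=\mathbb E[y_j\mid\theta_j=\theta]$, which is a polynomial in $q_j$. Differentiating the likelihood of column $j$ gives $F_j'(\theta)=\mathbb E[y_j\sum_i\zeta_{ij}\mid\theta_j=\theta]$. Integration by parts gives
$$\int_0^{2b}\lambda e^{-\lambda\theta}\phi F_j'\,d\theta=\lambda e^{-2\lambda b}\phi(2b)F_j(2b)+\int_0^{2b}\lambda e^{-\lambda\theta}(\lambda\phi-\phi')F_j\,d\theta.$$
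The right side is at least $\frac\lambda2\mathbb E[(\phi(\theta_j)-\nu)y_j]$, with the boundary term accounting for the atom at $2b$. Summing over $j$,
$$\sum_i\mathbb EZ_i\ge\tfrac\lambda2(\mathbb EN-\nu M).\tag{7}$$

Next set $t=\lambda/(8pn)\le1$. Given all the $\theta_j$, the $\zeta_{ij}$ are independent and centered, with $|\zeta_{ij}|\le1$ and variance at most $2p$. If $y$ were computed without row $i$, we would therefore have $\mathbb E\exp(tZ_i-2t^2pN)\le1$. By Markov's inequality and privacy, the actual output satisfies
$$\Pr[Z_i-2tpN>v]\le e^{k-tv}+\delta'.$$
Since $Z_i\le M$, integrating over $0\le v\le M$ gives
$$\mathbb EZ_i\le2tp\,\mathbb EN+(k+1)/t+\delta'M\le2tp\,\mathbb EN+3k/t.$$
Together with (7), this yields $\mathbb EN\le96pk(n/\lambda)^2+2\nu M$. Finally, $y(U)\le N+\nu M$. ∎

We will insert $g=\lfloor k/\epsilon\rfloor\ge k/(2\epsilon)$ copies of each row of a graded level into a database whose other rows are independent of that level. As a function of the $n$ original rows, the solver is then $(k,\delta')$-private with
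$$\delta'=e^{2k}\delta/\epsilon.\tag{8}$$

*Proof of Theorem 2.* Write $R=r+1$. Note that $\gamma\le1/400$ and $R\le\gamma^{-1}\le\log m$. Put
$$p=\frac{1+\gamma}\rho,\qquad b=\log\frac1\gamma,\qquad\lambda=\frac{\log d}{4Rb}\ge\gamma\log d.$$
The output always satisfies $p\|x\|_1\le2R$.

*The database.* Draw $R$ independent graded levels with these parameters. Level $\ell$ has density vector $q^\ell$ and useful set $U_\ell$. It has $n_\ell$ rows, each repeated $g_\ell=\lfloor k_\ell/\epsilon\rfloor$ times, where
$$n_\ell=\lceil e^{L_\ell/4}\rho\log d\rceil,\quad k_\ell=1\quad(\ell\le r),\qquad n_R=\lceil6\gamma^{-2}\rho\log d\rceil,\quad k_R=\gamma^{10}L_r.$$
There are at most $2rSm^{1/4}+7S\log m\le m$ people. A column is perfect at all levels with probability $d^{-1/2}$. By (F), the database is therefore feasible with probability at least $0.9$. Let $s=\gamma g_Rn_R$, so that $s\ge\gamma^9SL_r$.

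*The solver finds few useful columns.* Let $y_j=\min\{1,x_j\log m\}$ and $M=R\rho\log m$. By (2) and (8), at every level $\delta'\le m^{-1/2}\le1/M$. Also $Me^{-\lambda b/2}=Md^{-1/(8R)}\le1$.

The ratio $pn_\ell/\lambda$ is at least $1$. It is at most $4L_{\ell-1}^{1/4}/\gamma$ for $\ell\le r$, and at most $14/\gamma^3$ for $\ell=R$. For $2\le\ell\le R$, Lemma 12 and $L_{\ell-1}\ge\gamma^{-12}$ therefore give
$$\mathbb E[p\,y(U_\ell)]\le96k_\ell(pn_\ell/\lambda)^2+2\le\gamma^2L_{\ell-1}.$$
So except with probability $r\gamma$,
$$p\,y(U_\ell)\le\gamma L_{\ell-1}\qquad(2\le\ell\le R).\tag{9}$$

Let $H_1=[d]$, let $H_\ell=\{j\in U_\ell:x_j\ge1/\log m\}$ for $\ell\ge2$, and let $H_{>\ell}=\bigcup_{\ell'>\ell}H_{\ell'}$. Columns outside $U_\ell$ have $q^\ell_j\le\gamma p$. Thus (9) implies, for every $\ell$,
$$p|H_{>\ell}|\le R\gamma L_\ell\le L_\ell/16,\qquad\sum_{j\notin H_\ell}q_j^\ell x_j\le2R\gamma+\gamma\le3R\gamma.\tag{10}$$

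*The first $r$ levels.* For $\ell\le r$, we have $s/g_\ell\le L_\ell\rho\log d$. With $\pi_\ell$ defined as before, Lemma 10 gives $\mathbb E[\pi_\ell\mathbf 1_{\mathrm{success}}]\le7L_\ell e^{-L_\ell/4}$. Outside an event of probability $\gamma$, success therefore implies $\pi_\ell<c_0e^{-L_\ell/8}$. Lemma 9(b) with $H=H_{>\ell}$, together with (10), then gives
$$p\,x(H_\ell\setminus H_{>\ell})\ge1-3R\gamma.$$

*The last level.* By Bernstein's inequality, except with probability $de^{-\gamma^2pn_R/3}\le1/d$, every column $j$ has empirical mean at most $q_j^R+\gamma p$ in level $R$. A successful output covers at least a $1-\gamma$ fraction of these rows. Hence $1-\gamma\le q^R\cdot x+2R\gamma$, and (10) gives
$$p\,x(H_R)\ge1-6R\gamma.$$

The sets $H_\ell\setminus H_{>\ell}$ are disjoint. Adding the $R$ bounds gives $(1+\gamma)\kappa\ge R-6R^2\gamma$, so $R-\kappa\le7R^2\gamma$. This contradicts the definition of $\gamma$. The solver therefore succeeds with probability at most $2r\gamma+1/d\le0.4$. ∎

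*Proof of Corollary 4.* Let $t=\log^*m$. Theorem 8 gives $s^*(t+1)=O(S)$.

For $\delta=0$, take $r=t-j$ and $\alpha=1$ in Theorem 1. A large enough constant $j$ makes $L_r$ exceed any given constant, so $s^*(t-j+1)>\Lambda S$.

For $\delta\le1/m$, take $\kappa=r=t-2-\log^*t$ in Theorem 2. Then $L_r\ge e^t$ and $\gamma\ge1/(100t^2)$. The theorem applies for large $m$, and $\gamma^9L_r\to\infty$. ∎

### 4.3 Ratios Near One

Our last database combines fixed rows, which force the solution to spread out, with a single graded level whose densities vary only slightly.

We use two standard tools. The first is the net theorem [HW87]: for a family of VC dimension $v$ and $0<\zeta\le1/2$, a sample of size $O((v/\zeta)\log(1/\zeta))$ meets every member of probability at least $\zeta$, with probability at least $3/4$.

The second is symmetrization and contraction [LT91], as used in margin bounds [KP02]. For i.i.d. rows $A_i$, a bounded $\tau$-Lipschitz function $\psi$ and independent uniform signs $\sigma_i$,
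$$\mathbb E\sup_{\|z\|_1\le Y}\left(\mathbb E_A\psi(A\cdot z)-\frac1n\sum_i\psi(A_i\cdot z)\right)\le2\tau Y\,\mathbb E\left\|\frac1n\sum_i\sigma_iA_i\right\|_\infty.\tag{11}$$

*Proof of Theorem 3.* Only the lower bound remains. Let $\Gamma$ be a large universal constant, fixed below. We take $C$ large enough that $b=\Gamma\alpha\le1$. Put
$$p=\frac{1+\alpha}\rho,\qquad K=\frac{\log m}8,\qquad k=\min\left\{K,\frac{\log(1/\delta)}4\right\},\qquad h=\left\lceil\frac{8\rho\log m}{\alpha^2}\right\rceil.$$
The output always satisfies $p\|x\|_1\le1+3\alpha$.

*The fixed rows.* Partition the columns into $h$ blocks, each of size at least $\sqrt d$. A random *block row* contains each whole block independently with probability $p$. Halfspaces in $\mathbb R^h$ have VC dimension $h+1$. By the net theorem with $\zeta=e^{-2K}/4=m^{-1/4}/4$, and by (F), we can fix $\lceil\sqrt m\rceil$ block rows such that:

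* each contains at least $h/\rho$ blocks;
* any vector covering all of them fails to cover a random block row with probability less than $e^{-2K}/4$.

Insert $\lceil m^{1/4}\rceil$ copies of each. Suppose $x$ covers them all, and let $J$ be any set of columns. Apply Lemma 9(a) to the total weights of the blocks and to the set of blocks meeting $J$. This gives
$$p\,x(J)\le6\alpha\bigl(1+\sqrt{p|J|/K}\bigr).\tag{12}$$

*The random rows.* Add a graded level with parameters $p$, $b$,
$$\lambda=\frac{\log d}{8b},\qquad n=\left\lfloor\frac\lambda{1000p\alpha}\sqrt{K/k}\right\rfloor,$$
repeating each row $g=\lfloor k/\epsilon\rfloor$ times. Let $s=c_0gn/4$. Then $s=\Omega(S\sqrt{Kk}/\alpha^2)$, which is the claimed order. Also $gn\le S\log m/\alpha^2\le m^{1/4}$. So there are at most $m$ people, and a successful output covers every fixed row.

Except with probability $he^{-d^{1/4}}$, every block has a perfect column. Put weight $\rho/h$ on one such column in each block. This covers the fixed rows, and (F) applies to the random rows. The database is thus feasible with probability at least $0.9$.

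*Little weight lies on useful columns.* Let $W=K/\alpha^2$, $y_j=\min\{1,Wx_j\}$ and $M=2\rho W$. By (8), $\delta'\le\sqrt\delta/\epsilon\le1/M$. Also $Me^{-\lambda b/2}=Md^{-1/16}\le1$. Lemma 12 gives $\mathbb E[p\,y(U)]\le10^{-4}W$. So $p\,y(U)\le10^{-3}W$ with probability at least $0.9$.

Suppose this holds and the solver succeeds. Apply (12) to $J=\{j\in U:x_j\ge1/W\}$, and bound the remaining weight in $U$ by $y(U)/W$. This gives
$$p\,x(U)\le6\alpha+6\sqrt{10^{-3}}+10^{-3}\le1/4.$$
Hence, for $\Gamma>24$,
$$q\cdot x\le e^{-b}(1+3\alpha)+\tfrac14(1-e^{-b})\le1+3\alpha-\tfrac38b<1-b/4.$$
Apply Lemma 9(b) to $x/(1-b/4)$ with $H=\emptyset$. It shows that a fresh row $A$ has $A\cdot x<1-b/4$ with probability at least $c_0$.

*Many random rows are uncovered.* Let $\psi$ equal $1$ on $(-\infty,1-b/4]$, equal $0$ on $[1,\infty)$, and be linear in between. We have $pn\ge\Gamma\log d/(16000b^2)\ge\log(2d)$. Condition on $q$. Since $\mathbb Ee^{t\sigma_iA_{ij}}\le e^{t^2p}$ for $|t|\le1$, the usual exponential-moment bound for a maximum gives
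$$\mathbb E\left\|\frac1n\sum_i\sigma_iA_i\right\|_\infty\le2\sqrt{p\log(2d)/n}.$$
With $\tau=4/b$ and $Y=2\rho$, the right side of (11) is therefore $O(\Gamma^{-1/2})$. Fix $\Gamma$ so that it is at most $c_0/20$.

The supremum in (11) is nonnegative, as $z=0$ shows. So it is at most $c_0/2$ with probability at least $0.9$. On both probability-$0.9$ events, a successful output would leave at least $c_0gn/2>s$ people uncovered, a contradiction. The solver therefore succeeds with probability at most $0.2$. ∎

## 5 Discussion

For large instances of private fractional set cover, each additional $\mathrm{OPT}$ of budget replaces the dependence on $m$ by its logarithm, and no solver does better.

Two gaps remain. First, when $0<\delta\le1/m$ and $\kappa\ge2$ is a fixed integer, our bounds only place $s^*(\kappa)$ between the orders $SL_\kappa$ and $SL_{\kappa-1}$. Under pure privacy the larger one is correct. Second, our polynomial-time pure solver loses a factor $1/\alpha$ against the optimum, and we do not know whether efficient solvers must lose it.

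## References

[BLR08] A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[CGH+05] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. J. ACM, 2005.

[CZ26] D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[ENNV25] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. arXiv:2507.10946.

[ENNV26] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838.

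[GKKMS24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.

[GLMRT10] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.

[HRRU14] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014. arXiv:1402.3631.

[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[HW87] D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. Discrete Comput. Geom., 1987.

[KMMST25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.

[KP02] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. Ann. Statist., 2002.

[LNV23] G. Z. Li, D. Nguyen, A. Vullikanti. Differentially private partial set cover with applications to facility location. IJCAI 2023.

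[LT24] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Mon90] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[PV98] R. Panigrahy, S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. J. Algorithms, 1998.

[Ser03] R. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.

[SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

[SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[TTZ15] K. Talwar, A. Thakurta, L. Zhang. Nearly optimal private LASSO. NIPS 2015.
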